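# Learning Storage Dispatch from Hindsight: A Tight Square-Root Law for One Storage and an Impossibility for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prediction-free dispatch methods solve historical days in hindsight, regress state-of-charge (SoC) and opportunity cost references on the observations so far, and track these references in real time. We determine what this approach can guarantee. Regret is measured against the perfect-foresight multi-period dispatch, and $R_{\min}$ is the smallest regret of any nonanticipative policy. For one storage with convex costs, hard time-varying limits and arbitrarily dependent prices and loads, we give a policy that uses one round of regression and has regret $O(\sqrt{\Lambda W R_{\min}})$, plus a regression error. Here $\Lambda$ is the price range and $W$ is the total power range over the horizon. The policy learns the median of a rounded hindsight multiplier and a corridor around the hindsight SoC. With kernel regression, the error vanishes for every distribution as the history grows. No method based on forecasts of the dispatch data improves this bound by more than a constant factor. Tracking mean references, two-stage look-ahead and deterministic model predictive control satisfy no polynomial bound of this kind. For two storages on one bus, any fixed number of regression rounds can incur linear regret even when $R_{\min}=0$.

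## Nomenclature

| Symbol | Meaning |
|---|---|
| $E_t$, $x_t$ | SoC and its increment in period $t$ |
| $K_t=[\underline E_t,\overline E_t]$, $X_t$ | SoC limits and power limits |
| $f_t$, $J$ | Single-period cost and total cost |
| $E_t^*$, $x_t^*$, $\lambda_t^*$ | Hindsight SoC, increment and multiplier |
| $p_t$, $C_t=[c_t^-,c_t^+]$ | Price label and SoC corridor |
| $\hat\lambda_t$, $\hat E_t$ | Opportunity cost and SoC references |
| $\varphi$ | Penalty coefficient |
| $[y]_+$, $\lvert I\rvert$ | Positive part of $y$, length of a set $I$ |

## I. Introduction

Storage couples the dispatch decisions of a microgrid across time, while prices and loads are revealed gradually and are strongly dependent. Dynamic programming needs a tractable model of this dependence. Model predictive control (MPC) needs forecasts. Online control methods need neither, but compete with restricted policy classes [2].

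A recent alternative learns from hindsight. Guo et al. [3] and Qi et al. [4] solve historical scenarios with perfect foresight and track a kernel average of the resulting SoC trajectories. Huang et al. [1] add an opportunity cost reference and report costs within 4.6% of the oracle multi-period economic dispatch (OED) on market data. Their regret theorem concerns the single-period tracking problems, so it leaves two questions open.

1. **Are hindsight solutions the right thing to learn?** They use information that the operator does not have. Even exact regression on them may mislead.
2. **Does the approach extend to coupled storages?** Avoiding a multidimensional value function is one of its main attractions.

No policy is close to the OED for every process. The natural goal is to be close to it whenever some nonanticipative policy is.

Existing theory does not reach this goal. General analyses of hindsight optimization bound its loss by a worst case over all policies [5], or by a bias along its own trajectory [6]. Section IV shows that its loss can be constant while $R_{\min}$ is exponentially small. Sharp regret rates are known for independent or weakly dependent inputs [7], [8], including a recent treatment of storage with i.i.d. prices [9]. Under general dependence, near-optimal policies for stopping and packing rely on recursively nested simulation [10], [11]. Closest in technique are the balancing policies of Levi et al. [12], [13], which come within a factor of two of the optimal *cost* in inventory models with correlated demand. They do not cover arbitrage at random prices, and a factor in cost gives no control of a small regret.

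**Table I. Comparison with related literature**

| Reference | Inputs | Information | Guarantee |
|---|---|---|---|
| [1] | Arbitrary | One regression | Regret for the tracking problems |
| [5], [6] | Arbitrary | One regression | Loss bounded by a bias term |
| [9] | I.i.d. prices | Known law | Regret rates against the OED |
| [10], [11] | Arbitrary | Nested simulation | Additive error |
| [12], [13] | Arbitrary demand | Forecasts | Twice the optimal inventory cost |
| This paper | Arbitrary | One regression | Tight regret $\Theta(\sqrt{\Lambda WR_{\min}})$ against the OED |

Our contributions are as follows.

1. **Dispatch framework.** We keep the two stages and two references of [1], but change the labels and the regression. For one storage, the resulting policy has sublinear regret against the OED whenever any policy does. If marginal costs take finitely many values, its regret is within a constant factor of $R_{\min}$. To our knowledge, these are the first such guarantees for storage dispatch under arbitrary dependence.
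2. **Optimality.** Both bounds are tight, up to constants, among all forecast-based methods.
3. **Impossibility.** With two coupled storages, no fixed number of regression rounds gives a bound that vanishes with $R_{\min}$.

We borrow the balancing of two expected errors from [12], [13], and randomly shifted grids are a standard device. The new ingredients are the corridor label and a potential argument that lets the opportunity cost change arbitrarily often without compounding the error.

Section II gives the model, Section III the policy and main theorems, and Section IV a comparison with existing rules. Section V concludes.

## II. Problem Formulation and Preliminaries

### A. Oracle Multi-Period Economic Dispatch

Consider a microgrid with one storage. Let $f_t(x)$ be the least cost of period $t$ when the SoC changes by $x$, after generators, imports and power flows have been optimized. For the convex network model of [1], $f_t$ is convex, and it absorbs efficiency, degradation cost and baseline consumption. The OED is

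$$
\min\ J(E)=\sum_{t=1}^T f_t(x_t)\quad\text{s.t.}\quad x_t=E_t-E_{t-1}\in X_t,\quad E_t\in K_t. \tag{1}
$$

*Assumption 1:* $X_t$ and $K_t$ are uniformly bounded closed intervals, $K_0$ and $K_T$ are single points, and $\sum_{t<T}|X_t|\le W$.

*Assumption 2:* $f_t$ is convex on $X_t$, with all difference quotients in $[0,\Lambda]$.

*Assumption 3:* For every $y\in K_{t-1}$, the interval $y+X_t$ meets $K_t$.

Since $\sum_t x_t$ is fixed, all prices can be shifted by a constant. Negative prices are therefore allowed. The last period can serve as a settlement period that restores the terminal SoC. With bounded power, $W=O(T)$.

Problem (1) has a solution $E^*$ and multipliers $\lambda_t^*\in[0,\Lambda]$ such that

$$
\begin{aligned}
&x_t^*\in\arg\min_{x\in X_t}\{f_t(x)-\lambda_t^*x\},\\
&\lambda_{t+1}^*>\lambda_t^*\Rightarrow E_t^*=\overline E_t,\qquad
\lambda_{t+1}^*<\lambda_t^*\Rightarrow E_t^*=\underline E_t .
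\end{aligned}\tag{2}
$$

These are the usual optimality conditions for storage [14]. Multipliers exist because the costs are Lipschitz and the constraints are polyhedral. Clipping them to $[0,\Lambda]$ preserves (2). We fix any measurable rule for selecting $(E^*,\lambda^*)$.

### B. Policies and Regret

The data $(f_t,X_t,K_t)$ are adapted to a filtration $(\mathcal F_t)$, which may contain side information such as weather reports. Their law is arbitrary. A *policy* is a feasible adapted trajectory, possibly randomized. Define

$$
\operatorname{Reg}(E)=\mathbb E[J(E)-J(E^*)],\qquad R_{\min}=\inf_{\text{policies }Z}\operatorname{Reg}(Z).
$$

By convexity, the infimum may be taken over nonrandomized policies.

### C. Rounds of Regression

Let $\xi_t^0$ be the data of period $t$, with $f_t$ taken up to an additive constant. Recursively, let $\xi_t^{m+1}$ be the conditional law of the whole sequence $(\xi_1^m,\dots,\xi_T^m)$ given $\mathcal F_t$. A policy has *depth $m$* if $x_t$ is a function of $\xi_1^m,\dots,\xi_t^m$ and independent randomness. This is the rank hierarchy of Hoover and Keisler [15].

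Depth one includes exact regression on any hindsight solution. It also includes deterministic and two-stage MPC with exact conditional forecasts. Depth $m$ allows the output of one regression to be used in the labels of the next, for $m$ rounds.

## III. Two-Stage Dispatch Framework with Hindsight Corridors

### A. Motivation

A hindsight trajectory records one optimal choice. It does not record whether that choice was essential or almost a tie. Averaging trajectories gives both kinds the same weight, so many days that barely prefer an empty storage can outvote a few that badly need a full one.

We therefore treat nearby prices as equal and label each day with an interval of acceptable SoCs. Days that are indifferent then have no influence on the SoC reference.

### B. Offline Stage: Label Generation

Fix $\varphi>0$ and draw one offset $U$ uniformly from $[0,2\varphi)$. Call the points of $U+2\varphi\mathbb Z$ *grid prices*. Let $Q(\lambda)$ be the grid price $p$ with $\lambda\in[p-\varphi,p+\varphi)$. Then

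$$
\mathbb P\{Q(\lambda)\ne Q(\lambda')\}\le |\lambda-\lambda'|/(2\varphi). \tag{3}
$$

Let $m_t(\lambda)$ be the smallest minimizer of $f_t(x)-\lambda x$ on $X_t$. The *power band* of a grid price $p$ is

$$
[a_t(p),b_t(p)]=[m_t(p-\varphi),\,m_t(p+\varphi)].
$$

Up to a null set, it consists of the $x$ with $Q(f_t'(x))=p$. Bands are ordered: $b_t(p)\le a_t(p')$ when $p<p'$.

For each day, solve (1) and set $p_t=Q(\lambda_t^*)$. Define corridors backward from $C_T=K_T$:

$$
C_{t-1}=\begin{cases}
\{E_{t-1}^*\},&p_{t-1}\ne p_t,\\
K_{t-1}\cap[c_t^--b_t(p_t),\ c_t^+-a_t(p_t)],&p_{t-1}=p_t.
\end{cases}\tag{4}
$$

By (2), $x_t^*$ lies in the band of $p_t$, so $E_t^*\in C_t$. The *label* of period $t$ is $(p_t,C_t)$.

### C. Online Stage: Reference Generation and Update

Today's label is unknown at time $t$. Let $\hat{\mathbb E}_t$ denote expectation under an estimate of its conditional law. For example, suppose $\mathcal F_t$ is generated by a vector $\zeta_{[t]}$ and there are $M$ historical days. As in [1], the label of day $j$ can be given weight

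$$
w_{t,j}\propto\exp\big(-\|\zeta_{[t]}-\zeta_{[t],j}\|^2/(t\tau^2)\big). \tag{5}
$$

**Opportunity cost reference.** Let $\hat\lambda_t\in Q([0,\Lambda])$ be a median of $p_t$ under the estimated law. Write $a_t=a_t(\hat\lambda_t)$ and $b_t=b_t(\hat\lambda_t)$ for today's band. Let $y_t^-$ and $y_t^+$ be the projections of $E_{t-1}+a_t$ and $E_{t-1}+b_t$ onto $K_t$.

**SoC reference.** Each label defines a target

$$
S_t=[s_t^-,s_t^+]=\begin{cases}
\{\overline E_t\},&p_t>\hat\lambda_t,\\
C_t,&p_t=\hat\lambda_t,\\
\{\underline E_t\},&p_t<\hat\lambda_t,
\end{cases}\tag{6}
$$

using today's SoC limits. The avoidable shortfall and excess at $y\in[y_t^-,y_t^+]$ are

$$
\ell_t(y)=[\min(s_t^-,y_t^+)-y]_+,\qquad u_t(y)=[y-\max(s_t^+,y_t^-)]_+ .
$$

Choose $\hat E_t\in[y_t^-,y_t^+]$ so that

$$
\hat{\mathbb E}_t[\ell_t(\hat E_t)]=\hat{\mathbb E}_t[u_t(\hat E_t)]. \tag{7}
$$

A solution exists by continuity, since $u_t(y_t^-)=\ell_t(y_t^+)=0$.

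### D. Online Stage: Real-Time Control Policy

The policy sets $E_t=\hat E_t$. This is feasible: by Assumption 3, projecting a point of $E_{t-1}+X_t$ onto $K_t$ keeps it in $E_{t-1}+X_t$. The increment leaves the band only at an SoC limit:

$$
x_t<a_t\Rightarrow E_t=\overline E_t,\qquad x_t>b_t\Rightarrow E_t=\underline E_t. \tag{8}
$$

Consequently $x_t$ minimizes $f_t(x)-\hat\lambda_tx+\varphi|E_{t-1}+x-\hat E_t|$ over feasible $x$. This is the tracking problem of [1] with an absolute-value penalty.

> **Algorithm 1: Dispatch with hindsight corridors**
>
> *Offline.* Draw $U$. For each historical day, solve (1), round the multipliers, and compute (4).
>
> *Online.* In each period, update the weights, take the median $\hat\lambda_t$, compute its power band, solve the scalar equation (7), and move to $\hat E_t$.

Let $\mathbb E_t$ and $\mathbb P_t$ be conditional on $\mathcal F_t$, on $U$, and on the historical days, which are independent of today. The regression errors are

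$$
\epsilon_t=\big[\tfrac12-\min\{\mathbb P_t(p_t\ge\hat\lambda_t),\mathbb P_t(p_t\le\hat\lambda_t)\}\big]_+,\qquad
\beta_t=\big|\mathbb E_t[u_t(E_t)-\ell_t(E_t)]\big|.
$$

Both vanish under exact regression, that is, when $\hat{\mathbb E}_t=\mathbb E_t$.

**Theorem 1. *Regret Against the Oracle Dispatch.*** Under Assumptions 1–3, for every law of the data and every $\varphi>0$, Algorithm 1 violates no constraint and satisfies

$$
\operatorname{Reg}(E)\le\Big(1+\frac{3\Lambda}{\varphi}\Big)R_{\min}+2\varphi W+\mathrm{Err}, \tag{9}
$$

where $\mathrm{Err}=2\Lambda\sum_t\mathbb E[\beta_t+\epsilon_t(|X_t|+|K_{t-1}|)]$. In particular, if $R_{\min}\le G$ with $G>0$, and $\varphi=\sqrt{3\Lambda G/(2W)}$, then

$$
\operatorname{Reg}(E)\le G+5\sqrt{\Lambda WG}+\mathrm{Err}. \tag{10}
$$

*Proof.* See Appendix A.

**Corollary 1. *Discrete Tariffs.*** Suppose the $f_t$ are piecewise linear, with slopes in a fixed subset of $[0,\Lambda]$ whose points are at least $\theta$ apart. Then $\varphi=\theta/2$ gives $\operatorname{Reg}(E)\le(1+6\Lambda/\theta)R_{\min}+\mathrm{Err}$.

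**Corollary 2. *Kernel Regression.*** Suppose today and the $M$ historical days are i.i.d., and each $\zeta_{[t]}$ has dimension at most $d$. Use (5) with $\tau\to0$ and $M\tau^d\to\infty$. Then $\mathrm{Err}\to0$ as $M\to\infty$, for every distribution of a day.

*Proof.* See Appendix B for both corollaries.

*Remark 1.* Under exact regression, (10) does not involve the storage capacity or any mixing time. If $W=O(T)$ and some policy has regret $o(T)$, then so does Algorithm 1 with a suitable $\varphi$. The offset $U$ costs nothing in practice: some fixed offset does at least as well as a random one, and $U$ and $\varphi$ can be chosen on held-out days.

### E. Limits of Learning from Hindsight

**Theorem 2. *The Square Root Is Necessary.*** Let $T$ be a multiple of three, $\Lambda,W>0$, and $0<G\le\Lambda W/16$. There is an instance satisfying Assumptions 1–3 with $R_{\min}\le G$ on which every depth-one policy has regret at least $\frac18\sqrt{\Lambda WG}$. Also, for $\theta\le\Lambda/4$, no depth-one policy achieves a factor below $\Lambda/(4\theta)$ in Corollary 1.

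**Theorem 3. *No Fixed Depth Suffices for Two Storages.*** For all $m,n\ge1$, there is a convex instance with two storages on one bus and $T=n(m+2)$ such that $R_{\min}=0$, while every depth-$m$ policy has regret at least $n\,9^{-m}/2$. Its capacities, power limits and marginal costs do not depend on $n$, and a feasible move always exists.

*Proof.* See Appendices C and D.

*Remark 2.* With exact regression, Algorithm 1 has depth one. Hence the minimax regret at depth one is $\Theta(\sqrt{\Lambda WG})$. Both lower bounds use side information that tells the operator *which uncertainty will be resolved in time*. Hindsight solutions do not depend on this. With one storage, ignoring it costs a square root. With two, it removes the guarantee altogether.

### F. Extensions of the Framework

*1) Self-discharge.* If $E_t=\gamma E_{t-1}+x_t$ with $0<\gamma\le1$, apply Theorem 1 to $\gamma^{-t}E_t$. Slopes remain in $[0,\Lambda]$, and $W$ grows by a factor of at most $\gamma^{-T}$.

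*2) Deciding before prices are known.* If the limits are known but $f_t$ is revealed only after the decision, replace $f_t$ by its conditional mean. No policy's expected cost changes. Theorem 1 then holds with the OED and the labels computed from the replaced costs.

*3) Uncoupled units.* If costs and constraints separate across storages, as for price takers on an uncongested network, (9) applies to each unit.

## IV. Case Study

We compare three existing rules analytically, giving each exact conditional expectations.

- **(M1) Mean references.** Solve the tracking problem of [1] with any positive penalty. The SoC reference is the mean hindsight SoC. The opportunity cost is the mean daily price, as in [1], or the mean hindsight multiplier.
- **(M2) Two-stage look-ahead.** Minimize the current cost plus the expected hindsight cost-to-go [5], [6], [9].
- **(M3) Deterministic MPC.** Optimize over the full remaining horizon at mean prices.

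**Proposition 1.** For each rule and each $n\ge2$, there is an instance with $\Lambda=1$, $W=2n+1$ and $R_{\min}\le(2/3)^n$ on which the rule has regret at least $1/18$.

By (10), Algorithm 1 has exponentially small regret on the same instances. Thus none of the three rules obeys a bound of the form $\operatorname{poly}(W)\,R_{\min}^{\alpha}$ with $\alpha>0$.

*Proof.* A storage of capacity one starts empty, and $f_t(x)=\pi_tx$. Take $X_t=[0,2]$ for $t\le n$, $X_{n+1}=[-1,0]$ and $K_{n+1}=\{0\}$. Append $n+1$ idle periods with price zero.

For M1 and M2, let $\pi_t=\frac12+2^{t-n-2}$ for $t\le n$. Let $\pi_{n+1}$ equal $1$ with probability $1/3$ and $1/2$ otherwise, with no earlier signal. Hindsight fills the storage in period 1 in the first case and stays empty in the second. Always filling in period 1 has regret at most $2^{-n-1}$.

For $t\le n$, M1 has SoC reference $1/3$. Its opportunity cost is at most $\pi_t$: the daily mean price is at most $1/2$, and $x_t^*<2$ gives $\lambda_t^*\le\pi_t$. So M1 never charges above $1/3$, and its regret is at least $\frac13\cdot\frac23(1-\pi_1)\ge\frac1{18}$.

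M2 values stored energy after period $t$ at $\frac12+\frac23(\pi_t-\frac12)<\pi_t$. It never charges, and its regret is at least $1/12$.

For M3, let $\pi_1=1/2$ and $\pi_{n+1}=1$. Let the prices in between be independently $0$ with probability $1/3$ and $1$ otherwise. Waiting for a zero price has regret $\frac12(2/3)^{n-1}$. M3 fills at once and has regret at least $1/6$. ∎

## V. Conclusion

For one storage, a single regression on suitable hindsight labels approaches the perfect-foresight dispatch whenever any policy can, under arbitrary dependence. The square-root loss is unavoidable for forecast-based methods. For two coupled storages no fixed number of regressions has this property, so guarantees there need further assumptions on the costs or the process. We have not tested the policy on market data, and its constants are not optimized.

## Appendix

### A. Proof of Theorem 1

Fix a nonrandomized policy $Z$ with increments $z_t$. All labels below are today's true labels. Put $a_t^*=a_t(p_t)$ and $b_t^*=b_t(p_t)$, and define

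$$
\begin{aligned}
A_t^-&=[a_t^*-z_t]_+,& L_t^-&=\min\{[c_t^--Z_t]_+,\ [b_t^*-z_t]_+\},\\
A_t^+&=[z_t-b_t^*]_+,& L_t^+&=\min\{[Z_t-c_t^+]_+,\ [z_t-a_t^*]_+\},
\end{aligned}
$$

$$
N=\sum_t(A_t^-+A_t^+)+\sum_{t<T}\mathbf 1\{p_t\ne p_{t+1}\}\,|Z_t-E_t^*|.
$$

The first lemma says that a good policy seldom disagrees with the labels.

**Lemma 1.** $\mathbb E N\le\operatorname{Reg}(Z)/(2\varphi)$, and $\sum_t(L_t^-+L_t^+)\le N$.

*Proof.* Let $H_t$ be the interval between $x_t^*$ and $z_t$. Summation by parts and (2) give

$$
J(Z)-J(E^*)=\sum_t\int_{H_t}|f_t'(x)-\lambda_t^*|\,dx+\sum_{t<T}|\lambda_{t+1}^*-\lambda_t^*|\,|Z_t-E_t^*|.
$$

Since $x_t^*\in[a_t^*,b_t^*]$, the sum $A_t^-+A_t^+$ is the length of $\{x\in H_t:Q(f_t'(x))\ne Q(\lambda_t^*)\}$. Averaging over $U$ with (3) proves the first claim.

For the second, let $d_t=[c_t^--Z_t]_+$ and consider a maximal run $[t_1,t_2]$ of constant $p_t$. For $t_1<t\le t_2$, (4) and $Z_{t-1}\in K_{t-1}$ give $d_{t-1}=[c_t^--Z_t-(b_t^*-z_t)]_+$. Considering each sign of $b_t^*-z_t$ yields

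$$
L_t^-\le d_t-d_{t-1}+A_t^+ .
$$

Also $L_{t_1}^-\le d_{t_1}$ and $d_{t_2}=[E_{t_2}^*-Z_{t_2}]_+$, which is zero if $t_2=T$. Sum over all runs and add the symmetric bound for $L^+$. ∎

The increments of $\min(E,Z)$ and $\max(E,Z)$ lie between $x_t$ and $z_t$ and sum to $x_t+z_t$. By convexity, $J(\min(E,Z))+J(\max(E,Z))\le J(E)+J(Z)$. Hence

$$
J(E)-J(Z)\le\big[J(E)-J(\min(E,Z))\big]+\big[J(E)-J(\max(E,Z))\big]. \tag{11}
$$

We bound the first bracket. Let $D_t=[E_t-Z_t]_+$ be our surplus, and let $\Delta_t=D_t-D_{t-1}$. Put $\chi_t=\mathbf 1\{\hat\lambda_t\ne\hat\lambda_{t-1}\}$, with $\chi_1=0$. Starting from $n_0=0$, define

$$
\begin{aligned}
r_t&=\chi_tn_{t-1},& n_t'&=n_{t-1}-r_t,\\
v_t&=[a_t-z_t]_+,& n_t&=[n_t'+\Delta_t-v_t]_+,\\
o_t&=[a_t-x_t]_+,& \sigma_t&=\min(n_t',o_t).
\end{aligned}
$$

These quantities are known at time $t$, and $0\le n_t\le D_t$ by induction. Informally, $n_t$ is the surplus acquired at the current reference price. The amount $r_t$ is written off when that price changes, and $\sigma_t$ is pushed out at the upper SoC limit.

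**Lemma 2.** On every path,

$$
J(E)-J(\min(E,Z))\le\Lambda\sum_t(v_t+\sigma_t+r_t)+2\varphi\sum_{t<T}\mathbf 1\{\Delta_t>0\}(b_t-a_t).
$$

*Proof.* The left side is $\sum_tg_t$, where $g_t=f_t(x_t)-f_t(x_t-\Delta_t)$. Let $\mu_t=[\hat\lambda_t-\varphi]_+\in[0,\Lambda]$. Almost everywhere, $f_t'\le\mu_t$ to the left of $a_t$, $f_t'\ge\mu_t$ to the right of $a_t$, and $f_t'\le\mu_t+2\varphi$ to the left of $b_t$.

If $\Delta_t>0$, then $t<T$ and $E_t>\underline E_t$, so $x_t\le b_t$ by (8). Thus

$$
g_t\le\mu_t\Delta_t+2\varphi(b_t-a_t),\qquad \Delta_t\le n_t-n_t'+v_t .
$$

If $\Delta_t\le0$, then $f_t'\ge0$ gives $g_t\le-\mu_t[|\Delta_t|-o_t]_+$, while

$$
n_t'-n_t=\min(n_t',|\Delta_t|+v_t)\le v_t+\sigma_t+[|\Delta_t|-o_t]_+ .
$$

In both cases,

$$
g_t\le\mu_t(n_t-n_t')+\Lambda(v_t+\sigma_t)+2\varphi\mathbf 1\{\Delta_t>0\}(b_t-a_t).
$$

Finally, $\mu_tn_t'=\mu_{t-1}(n_{t-1}-r_t)$ for $t\ge2$, and $n_0=n_T=0$. Therefore $\sum_t\mu_t(n_t-n_t')=\sum_{t\ge2}\mu_{t-1}r_t\le\Lambda\sum_tr_t$. ∎

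**Lemma 3.**

$$
\mathbb E\sum_t\big(\sigma_t+\tfrac12r_t\big)\le\mathbb E\sum_t\big(A_t^-+L_t^-+\epsilon_tr_t+\beta_t\mathbf 1\{D_t>0\}\big).
$$

*Proof.* We use the potential

$$
\Phi_t=\big|(E_t-n_t,E_t)\setminus S_t\big|,\qquad\Phi_0=0 .
$$

The key property, immediate from (4) and (6), is

$$
S_{t-1}\text{ is a single point unless }p_{t-1}=p_t=\hat\lambda_{t-1}. \tag{12}
$$

*Step 1: a lower bound on the previous potential.* Let $I=(E_{t-1}-n_t',E_{t-1})$. We claim that

$$
(1-\chi_t)\Phi_{t-1}\ge\big|I\setminus[s_t^--b_t,\ s_t^+-a_t]\big|.
$$

If $t=1$ or $\chi_t=1$, then $I$ is empty. Otherwise the left side is $|I\setminus S_{t-1}|$. By (12) and (4), $S_{t-1}$ is either a point or a subset of the displayed interval. This proves the claim.

If $o_t>0$, then $E_t=\overline E_t\ge s_t^+$ by (8), and a part of $I+a_t$ of length $\sigma_t$ lies above $E_t$. If $o_t=0$, then $\sigma_t=0$. Hence

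$$
(1-\chi_t)\Phi_{t-1}\ge F^-+F^++\sigma_t, \tag{13}
$$

where $F^-=|(I+b_t)\cap(-\infty,s_t^-)|$ and $F^+=|(I+a_t)\cap(s_t^+,E_t)|$.

*Step 2: an upper bound on the new potential.* Suppose $n_t>0$. Then $E_t>Z_t$, so $x_t\le b_t$ by (8). Put $w'=Z_{t-1}+D_{t-1}-n_t'$ and $w=E_t-n_t$. The definitions give

$$
I=(w',E_{t-1}),\qquad w=w'+\max(z_t,a_t),\qquad w\ge Z_t .
$$

Intervals with reversed endpoints are empty. Since $S_t\subset K_t$,

$$
u_t(E_t)=|(E_{t-1}+a_t,E_t)\cap(s_t^+,\infty)|,\qquad
\ell_t(E_t)=|(E_t,E_{t-1}+b_t)\cap(-\infty,s_t^-)|.
$$

The interval $(w,E_t)$ is covered by $I+a_t$ and $[E_{t-1}+a_t,E_t)$. Therefore

$$
|(w,E_t)\cap(s_t^+,\infty)|\le F^++u_t(E_t).
$$

The interval $(w,E_{t-1}+b_t)$ is covered by $I+b_t$ and $(w,w'+b_t]$. The latter starts at or above $Z_t$ and has length at most $[b_t-z_t]_+$. Therefore

$$
|(w,E_t)\cap(-\infty,s_t^-)|+\ell_t(E_t)\le F^-+h_t,\qquad
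h_t=\min\{[s_t^--Z_t]_+,[b_t-z_t]_+\}.
$$

Adding these two bounds and using (13),

$$
\Phi_t\le(1-\chi_t)\Phi_{t-1}-\sigma_t+h_t+\mathbf 1\{n_t>0\}\big(u_t(E_t)-\ell_t(E_t)\big). \tag{14}
$$

If $n_t=0$, then $\Phi_t=0$ and (14) follows directly from (13).

*Step 3: expectations.* If $p_t>\hat\lambda_t$, then $b_t\le a_t^*$, so $h_t\le A_t^-$. If $p_t=\hat\lambda_t$, then $h_t=L_t^-$. If $p_t<\hat\lambda_t$, then $h_t=0$. Thus $h_t\le A_t^-+L_t^-$.

When $\chi_t=1$, the median property gives $\mathbb P_t(p_t\ne\hat\lambda_{t-1})\ge\frac12-\epsilon_t$. On that event, $\Phi_{t-1}=n_{t-1}$ by (12). So

$$
\mathbb E_t[\chi_t\Phi_{t-1}]\ge(\tfrac12-\epsilon_t)r_t .
$$

The last term of (14) has conditional expectation at most $\beta_t\mathbf 1\{D_t>0\}$. Sum (14) over $t$, use $\Phi_T\ge0$, and take expectations. ∎

*Completion of the proof.* On $\{p_t\ge\hat\lambda_t\}$ we have $v_t\le A_t^-$. Hence $v_t\le2\mathbb E_tA_t^-+2\epsilon_tv_t$. By Lemmas 2 and 3, the first bracket of (11) has expectation at most

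$$
\Lambda\,\mathbb E\sum_t\Big(4A_t^-+2L_t^-+2\epsilon_t(v_t+r_t)+2\beta_t\mathbf 1\{D_t>0\}\Big)
+2\varphi\,\mathbb E\sum_{t<T}\mathbf 1\{\Delta_t>0\}(b_t-a_t).
$$

For the second bracket, negate all SoCs and increments, replace $f_t(x)$ by $f_t(-x)+\Lambda x$, and replace each price $p$ by $\Lambda-p$. This preserves cost differences and every property used in Lemmas 2 and 3. It gives the same bound with $A_t^+$ and $L_t^+$.

In each period, at most one of the two brackets has $D_t>0$. Likewise, at most one has $\Delta_t>0$, at most one has $v_t>0$, and at most one has $r_t>0$. Moreover $v_t\le|X_t|$, $b_t-a_t\le|X_t|$ and $r_t\le|K_{t-1}|$. Adding the two bounds and applying Lemma 1,

$$
\mathbb E[J(E)-J(Z)]\le6\Lambda\,\mathbb EN+2\varphi W+\mathrm{Err}
\le\frac{3\Lambda}{\varphi}\operatorname{Reg}(Z)+2\varphi W+\mathrm{Err}.
$$

Add $\operatorname{Reg}(Z)$ and take the infimum over $Z$ to obtain (9). Since $2\sqrt6<5$, (10) follows. ∎

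### B. Proofs of the Corollaries

*Corollary 1.* Each cell $[p-\varphi,p+\varphi)$ contains at most one admissible slope. If the cell of $\hat\lambda_t$ contains none, then $a_t=b_t$. Otherwise take $\mu_t$ in Lemma 2 to be that slope, so that $f_t'=\mu_t$ on the band. This $\mu_t$ is still a function of $\hat\lambda_t$ alone. In both cases the term $2\varphi(b_t-a_t)$ disappears. ∎

*Corollary 2.* We use the following theorem of Devroye and Krzyżak [16]. For any distribution of a covariate in $\mathbb R^d$ and a bounded response, the Gaussian Nadaraya–Watson estimate converges in $L^1$ to the regression function if $\tau\to0$ and $M\tau^d\to\infty$.

Fix $U$. The set $Q([0,\Lambda])$ is finite. The error $\epsilon_t$ is at most the sum, over $p$ in this set, of the absolute regression errors for $\mathbf 1\{p_t=p\}$.

Next, $\ell_t(E_t)$ is the integral over $y\in(E_t,y_t^+)$ of

$$
\mathbf 1\{p_t>p\}+\mathbf 1\{p_t=p,\ c_t^->y\}
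$$

at $p=\hat\lambda_t$, and $u_t(E_t)$ has a symmetric form. By (7), $\beta_t$ is at most the absolute regression error of these responses, summed over $p$ and integrated over a fixed bounded range of $y$. Each such error tends to zero in mean. Dominated convergence in $y$ and $U$ finishes the proof. ∎

### C. Proof of Theorem 2

Let $n=T/3$. Rescale so that $\Lambda=1$ and $W=4n$, and write $G=nq^2$ with $0<q\le1/2$.

We concatenate $n$ independent three-period blocks, each starting empty. The SoC limits are $[0,1],[0,1],\{0\}$, and the power limits are $[0,1],[-1,1],[-1,0]$. The costs are

$$
f_1(x)=x/2,\qquad f_2(x)=x/2+q|x|,\qquad f_3(x)=(1+\kappa)x/2,
$$

where $\kappa$ equals $-1,0,1$ with probabilities $q,1-2q,q$. An independent fair sign $\omega$ is announced in period 1. In period 2, the operator learns whether $\kappa=\omega$. The block's regret is

$$
q|E_2-E_1|+\tfrac12E_2\mathbf 1\{\kappa=-1\}+\tfrac12(1-E_2)\mathbf 1\{\kappa=1\}.
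$$

Consider the policy that takes $E_1=0$ if $\omega=1$ and $E_1=1$ if $\omega=-1$, and moves to the opposite limit only if $\kappa=\omega$. Its expected regret is $q^2$ per block, so $R_{\min}\le G$.

At the start of a block, the conditional law of the data does not depend on $\omega$. A depth-one policy therefore chooses $E_1=e$ independently of $(\omega,\kappa)$. Suppose $\omega=1$, and let $y$ be its choice of $E_2$ after learning that $\kappa\ne1$. Its expected regret is at least

$$
(1-q)q|y-e|+qy/2\ge qe/2 .
$$

For $\omega=-1$, the corresponding bound is $q(1-e)/2$. The total is at least $nq/4=\frac18\sqrt{\Lambda WG}$.

For $q\le1/4$, the slopes $0,\frac12-q,\frac12,\frac12+q,1$ are at least $q$ apart, and $nq/4\ge R_{\min}/(4q)$. Taking $q=\theta/\Lambda$ proves the second claim. ∎

### D. Proof of Theorem 3

*The instance.* Measure each SoC from half charge, with limits $[-m-1,m+1]$. Power limits allow any move within this range. Define

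$$
e_1=E^1,\qquad e_2=E^2,\qquad e_3=1-E^1-E^2,
$$

with indices taken modulo three. A *requirement* $(i,c)$, with $c\in\{0,1\}$, asks that $e_i=c$. A block starts at $(0,0)$ and has $m+2$ periods.

1. In the first period, a requirement $\nu_0$, uniform on $\{(1,0),(1,1)\}$, is announced. Any move is free.
2. Stages $s=1,\dots,m$ follow. In stage $s$, an index $\rho_s$ is uniform on $\{1,2,3\}$. Moves are free but must preserve $e_{\rho_s}$. Physically, unit 1, unit 2 or the tie line is unavailable. A requirement $\nu_s$ is drawn uniformly from $\{(\rho_s+1,0),(\rho_s+1,1),(\rho_s+2,0)\}$. The pairs $(\rho_s,\nu_s)$ are independent of each other and of $\nu_0$.
3. In the last period, $\nu_m=(i,c)$ is revealed and both units return to zero. The cost is $|e_i-c|$, evaluated before the return. This is a convex imbalance charge on the final exchange of one unit or of the tie line.

Before moving in stage $s$, the operator knows all earlier variables and $\rho_s$. The operator is also told $\nu_s$, with one exception. If $\nu_{s-1}=(\rho_s,c)$ and

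$$
\nu_s\in\{(\rho_s+1,1-c),\ (\rho_s+2,0)\}, \tag{15}
$$

the operator learns only that (15) holds.

*A policy with zero cost.* Satisfy $\nu_0$ with $E^2=0$. Whenever $\nu_s$ is announced, satisfy it. This is possible because its index differs from $\rho_s$. In case (15), we have $e_{\rho_s}=c$ by induction. Setting $e_{\rho_s+1}=1-c$ then gives $e_{\rho_s+2}=0$, which satisfies both candidates.

The quantity $\max_i|e_i|$ starts at one and grows by at most one per stage, so the policy is feasible. Costs are nonnegative, and hence $R_{\min}=0$.

*An initial error persists.* For an arbitrary policy, let $\delta_s=|e_i-c|$ after stage $s$, where $\nu_s=(i,c)$. Define $\delta_0$ likewise after the first period.

Condition on the earlier variables and on the policy's randomness. Each of the two outcomes in (15) occurs with probability $1/9$, and they lead to the same move. Since $e_1+e_2+e_3=1$ and $e_{\rho_s}$ is preserved, their values of $\delta_s$ sum to at least $\delta_{s-1}$. Thus

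$$
\mathbb E\delta_m\ge9^{-m}\,\mathbb E\delta_0 . \tag{16}
$$

*Depth $m$ cannot avoid an initial error.* We claim that for $0\le j<m$, the sequence $\xi^j$ is a function of

$$
V_j=(\rho_1,\dots,\rho_m,\ \nu_{m-j},\dots,\nu_m).
$$

This holds for $j=0$, since the data depend only on the $\rho_s$ and on $\nu_m$.

Suppose it holds for $j$. By independence, the conditional law of $V_j$ at any time is determined by its revealed components and, at a stage $s\ge m-j$, by the conditional law of $\nu_s$. The latter is a function of $(\nu_{s-1},\rho_s,\nu_s)$. So $\xi^{j+1}$ is a function of $V_{j+1}$, which proves the claim.

In particular, $\xi^{m-1}$ is independent of $\nu_0$, so $\xi^m$ in the first period does not depend on $\nu_0$. A depth-$m$ policy therefore chooses its first state independently of $\nu_0$, and

$$
\mathbb E\delta_0=\tfrac12\,\mathbb E\big(|e_1|+|e_1-1|\big)\ge\tfrac12 .
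$$

By (16), the block costs at least $9^{-m}/2$.

Finally, concatenate $n$ independent blocks. The same induction applies to each block after adding all variables of the other blocks to $V_j$. The regret is therefore at least $n\,9^{-m}/2$. ∎
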